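\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\SDC}{SDC}
\DeclareMathOperator{\IDC}{IDC}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\byh}{\hat{\mathbf{y}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Ideal Dice Confidence: Sharp Bounds\\ With and Without Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A segmentation model that may abstain should rank its predictions by their expected Dice coefficient, known as the ideal Dice confidence (IDC). Borges, Pacheco and Silva bounded the ratio of the IDC to a linear-time estimator, the Soft Dice Confidence (SDC), assuming that pixel labels are independent given the image. This paper removes that assumption and also sharpens the bounds when it holds. There are three contributions: (i) Under arbitrary dependence, we determine the exact range of the IDC for any given marginals and compute it in $O(n\log n)$ operations for $n$ pixels. Its lower endpoint is a minimax optimal confidence estimator. (ii) If the correlation matrix of the labels has norm at most $\Delta$, the IDC and the SDC agree within a factor $1+\Delta/(2s)$, where $s$ is the expected number of true positives, and this factor is optimal. (iii) Under independence, we shrink the known interval, on every input, by a factor proportional to the object size, and we obtain a linear-time estimator with relative error at most $1/(4s^2)$. We also show that the worst-case relative error of the SDC is asymptotic to $1/(8s)$, and prove an error formula that had only been checked numerically.
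\end{abstract}

\section{Introduction}

Semantic segmentation models are used in medical imaging, where a poor mask can have serious consequences. Selective prediction \cite{elyaniv} limits this risk by sending low-confidence images to a specialist. When masks are evaluated by the Dice coefficient, the best confidence score for an image is the posterior expectation of that coefficient, called the ideal Dice confidence (IDC).

A segmentation network supplies one probability per pixel, whereas the IDC depends on the joint law of all labels. Borges, Pacheco and Silva \cite{bps} proposed to insert the marginal probabilities into the Dice formula. Their main theorem states that the resulting Soft Dice Confidence (SDC) is close to the IDC if the labels are conditionally independent. They identify this assumption as a limitation, and it is a serious one, because nearby pixels tend to be mislabeled together. Even under independence, their closed-form bound on the relative error rests on a numerical check.

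In this paper, we first determine exactly what the marginals imply about the IDC when nothing else is assumed. The answer is an interval whose endpoints are the values of linear programs in $2^n$ variables. We give a formula for both endpoints and evaluate it in $O(n\log n)$ operations. We then show that a bound on two variances is enough to make the SDC near-optimal, and we find the best constant. Finally, under independence, we improve the order of the bounds of \cite{bps} and find the optimal asymptotic constant for the SDC. All results are theoretical, and we report no experiments.

\section{Preliminaries}

\subsection{Selective prediction}

A selective model accepts its prediction on an input $x$ if a confidence score $g(x)$ reaches a threshold. Its \emph{coverage} is the probability of acceptance, and its \emph{selective risk} is the expected loss given acceptance. At each coverage, the selective risk is minimized by accepting the inputs of smallest conditional risk, with randomization in case of ties \cite{franc}.

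\subsection{Ideal and soft Dice confidence}

Fix an image and a predicted mask $\byh\in\{0,1\}^n$. The true mask $\by\in\{0,1\}^n$ has posterior law $\pi$, with marginals $\bp=(p_1,\dots,p_n)$. Let $F=\{i:\hat y_i=1\}$ and $G=\{i:\hat y_i=0\}$. As in \cite{bps}, put
\[
k=|F|,\qquad s=\sum_{i\in F}p_i,\qquad \mu=\frac sk,\qquad \lambda=\sum_{i\in G}p_i,\qquad
w_1=\sum_{i\in F}y_i,\qquad w_0=\sum_{i\in G}y_i .
\]
We also write $Z=k+w_1+w_0$ and $T=\E Z=k+s+\lambda$. Note that $T\ge 2s$. The Dice coefficient of $\by$ and $\byh$ is $d(w_1,w_0)$, where $d(a,b)=2a/(k+a+b)$, and
\[
\IDC(\pi)=\E\,d(w_1,w_0)=\E\frac{2w_1}{Z},\qquad \SDC=d(s,\lambda)=\frac{2s}{T}.
\]
We write $\IDC(\bp)$ when $\pi$ is the product law. If $s=0$, both scores vanish for every $\pi$, under the convention of \cite{bps} that two empty masks have Dice coefficient $0$. We therefore assume $s>0$ throughout.

\section{Problem statement}

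The main theorem of \cite{bps} is the pair of inequalities
\begin{equation}\label{eq:old}
b_L\triangleq\frac{T}{T+1-\mu}\;\le\;\frac{\IDC(\bp)}{\SDC}\;\le\;\E_{W\sim\mathrm{Poisson}(\lambda)}\frac{T}{k+s+W}\triangleq b_U .
\end{equation}
It bounds the relative error of the SDC by $\epsilon(s)=\max\{\epsilon_1(s),\epsilon_2(s)\}$, where $\epsilon_1(s)=(3-2\sqrt2)/s$ and $\epsilon_2(s)$ is the supremum of $1-1/b_U$ over all $(k,\mu,\lambda)$ with $k\mu=s$. The inequality $\epsilon_2(s)<\epsilon_1(s)$ was checked numerically for $s\le10^4$.

Let $\Pi(\bp)$ be the set of all laws on $\{0,1\}^n$ with marginals $\bp$. We seek sharp bounds on $\IDC(\pi)/\SDC$ in three cases: $\pi$ is any member of $\Pi(\bp)$, $\pi$ has bounded correlations, or $\pi$ is the product law.

\subsection{Comparison with previous results}

Under independence, the approximation of an expected F-measure by a ratio of expectations goes back to Lewis \cite{lewis}. The exact value can be computed in polynomial time \cite{ye,rankseg}, and Taylor approximations of such expectations appear in \cite{dembczynski}. Besides \eqref{eq:old}, the closest bound is that of Wang and Dai \cite{rma}, which reads $|2s/(T+1)-\IDC(\bp)|\le 2/T$. Both leave an uncertainty of order $1/T$, which Theorem~\ref{thm:indep} reduces to order $1/T^2$.

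For dependent labels, Nordstr\"om et al.\ \cite{nordstrom} observe that expected and soft Dice coincide if the true volume is constant. The closest quantitative work is again due to Wang and Dai \cite{dep}. They approximate each pixel's term $p_i\,\E[1/Z\mid y_i=1]$ by $p_i/\E[Z\mid y_i=1]$ and bound the error through the conditional variance of $Z$. They obtain an error of $O(1/n)$ per term, assuming a Gaussian correlation kernel, marginals bounded away from zero and a volume of order $n$. The lower bound in Theorem~\ref{thm:moments} follows from their lower bound by Jensen's inequality. Our upper bound needs only pairwise covariances, and it leads to an optimal relative bound on the whole sum without their three assumptions.

With only the marginals given, the question is a Fr\'echet problem, for which linear programming formulations are well established \cite{hailperin,padmanabhan}. The classical solution by comonotone coupling applies to supermodular or submodular functions \cite{tchen}. The Dice coefficient is neither, since it is concave in $w_1$ and convex in $w_0$. We know of no earlier determination of its range.

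\section{Image-level confidence estimators}

\subsection{Existing methods}

In addition to the SDC, the approximation of \cite{dep} gives the score
\begin{equation}\label{eq:rma}
\mathrm{RMA}(\pi)=\sum_{i\in F:\,p_i>0}\frac{2p_i}{\E[Z\mid y_i=1]},
\end{equation}
which requires a model of the label covariances. The scores proposed next depend only on $\bp$ and $\byh$.

\subsection{Proposed method: lower and upper Dice confidence}

Consider vectors $\br\in[0,1]^l$ and $\bq\in[0,1]^m$, each sorted in nonincreasing order, and a real function $\varphi$ on $\{0,\dots,l\}\times\{0,\dots,m\}$. Let $U$ be uniform on $(0,1)$ and put
\begin{gather*}
a(u)=\#\{i:r_i>u\},\qquad R^c=a(U),\qquad Q=\sum_{j=1}^m q_j,\\
\delta_j(a)=\varphi(a,j-1)-\varphi(a,j),\qquad t_j(\tau)=\Pr[\delta_j(R^c)>\tau],\qquad H_i(\tau)=\sum_{j=1}^i\bigl(q_j-t_j(\tau)\bigr).
\end{gather*}
Thus $R^c$ is the sum of comonotone labels with means $\br$. Define
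\begin{equation}\label{eq:psi}
\Psi(\varphi;\br,\bq)=\E\,\varphi(R^c,0)-Q+\int_{-1}^{1}\max_{0\le i\le m}H_i(\tau)\,d\tau .
\end{equation}
The \emph{lower} and \emph{upper Dice confidence} are
\[
\IDC_-=\Psi(d;\bp_F,\bp_G),\qquad \IDC_+=-\Psi(\bar d;\bp_G,\ind-\bp_F),\qquad\text{where }\bar d(b,e)=-d(k-e,b).
\]
Here $\bp_F$ and $\bp_G$ are the restrictions of $\bp$, and each vector is sorted before $\Psi$ is applied. The variable $e$ counts false positives.

\subsection{Proposed method: variance-corrected SDC}

Let
\[
V_1=\sum_{i\in F}p_i(1-p_i),\qquad V_0=\sum_{i\in G}p_i(1-p_i),\qquad K_1=\sum_{i\in F}p_i(1-p_i)(1-2p_i).
\]
For independent labels we propose the score $\SDC_2$ given by
\begin{equation}\label{eq:sdc2}
\theta=T+\frac{V_1}{s},\qquad v=V_1+V_0+\frac{K_1}{s}-\frac{V_1^2}{s^2},\qquad \SDC_2=\frac{2s}{\theta-v/\theta}.
\end{equation}
It takes one pass over the pixels and has no tunable parameters. Lemma~\ref{lem:bias} shows that $0\le v\le\theta-2$, so the denominator is positive.

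\section{Theoretical results}

\subsection{Arbitrary dependence}

Our first result is the best possible counterpart of \eqref{eq:old} when independence is dropped.

\begin{theorem}\label{thm:range}
For all $n$, $\bp$ and $\byh$,
\[
\{\IDC(\pi):\pi\in\Pi(\bp)\}=[\IDC_-,\IDC_+].
\]
Both endpoints can be computed exactly with $O(n\log n)$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:range}.
\end{proof}

\begin{corollary}\label{cor:minimax}
Fix the input distribution, the segmentation model and the marginal posteriors. At every coverage, thresholding $\IDC_-$, with randomized ties, minimizes the largest selective risk for the loss $1-d$ over all posteriors with these marginals.
\end{corollary}
\begin{proof}
Choose a minimizing law for each input $x$. This can be done measurably, by taking the first optimal basic solution of the linear program in a fixed order of the bases. The resulting posterior is the worst case for all selection rules at once, and its conditional risk is $1-\IDC_-$.
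\end{proof}

\subsection{Bounded correlations}

The next result uses second moments to locate the IDC inside this range. Let $\eta=k-s+\lambda$ be the expected number of wrong pixels. If $\eta=0$, then $\IDC(\pi)=\SDC=1$.

\begin{theorem}\label{thm:moments}
Let $\pi\in\Pi(\bp)$ and $\eta>0$. Put $\kappa=\Cov(w_1,w_1+w_0)$ and $\omega=\Var(w_0)-\Var(w_1)$. Then
\begin{equation}\label{eq:moments}
\frac{sT}{sT+\kappa}\;\le\;\frac{\IDC(\pi)}{\SDC}\;\le\;1+\frac{\eta\,\omega}{2s(\eta T+\omega)}\;\le\;1+\frac{\omega}{2sT}.
\end{equation}
In particular, the following statements hold.
\begin{enumerate}
\item[(a)] If $\Var(w_1)\le\Delta s(1-\mu)$ and $\Var(w_0)\le\Delta\lambda$, then
\begin{equation}\label{eq:delta}
\Bigl(1+\frac{\Delta}{2s}\Bigr)^{-1}\le\frac{\IDC(\pi)}{\SDC}\le1+\frac{\Delta}{2s}.
\end{equation}
The hypothesis holds if the correlation matrix of the nonconstant labels has spectral norm at most $\Delta$. For all positive integers $s$ and $\Delta$, the upper bound is the supremum of the ratio over such laws.
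\item[(b)] For every law, $\SDC-\IDC(\pi)\le5\sqrt5-11\approx0.1803$, and no smaller constant is valid.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

The spectral norm of a symmetric matrix is at most its largest absolute row sum. Hence (a) applies if each label is correlated with at most $\Delta-1$ others. It also applies to the Gaussian kernel of \cite{dep}, with $\Delta$ depending only on the bandwidth and the spatial dimension. Jensen's inequality gives $2s^2/(sT+\kappa)\le\mathrm{RMA}(\pi)\le\IDC(\pi)$, so the proof of (a) also places the score \eqref{eq:rma} within a factor $(1+\Delta/(2s))^2$ of the IDC.

\subsection{Conditional independence}

We now return to the setting of \eqref{eq:old}.

\begin{theorem}\label{thm:indep}
For all $n$, $\bp$ and $\byh$, with $\theta$ and $v$ as in \eqref{eq:sdc2},
\begin{equation}\label{eq:new}
\beta_L\triangleq\frac{T}{\theta-v/(\theta+1)}\;\le\;\frac{\IDC(\bp)}{\SDC}\;\le\;\frac{T}{\theta-v/(\theta-1)}\triangleq\beta_U .
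\end{equation}
Neither of the shifts $\pm1$ can be replaced by a constant of smaller absolute value. Moreover:
\begin{enumerate}
\item[(a)] $\beta_L\ge b_L$ and $\beta_U-\beta_L\le\dfrac5T\,(b_U-b_L)$.
\item[(b)] $\dfrac{|\SDC_2-\IDC(\bp)|}{\IDC(\bp)}\le\dfrac1{T^2}\le\dfrac1{4s^2}$.
\item[(c)] $\epsilon_2(s)\le1/(8s)<\epsilon_1(s)$ for every $s>0$. Hence $\epsilon(s)=(3-2\sqrt2)/s$.
\item[(d)] The SDC satisfies
\[
\frac{|\SDC-\IDC(\bp)|}{\IDC(\bp)}\le\frac{c_k}{s},\qquad c_k=\Bigl(\sqrt2+\sqrt{\tfrac{2k+1}{k+2}}\Bigr)^{-2},
\]
where $c_k$ decreases from $c_1=3-2\sqrt2$ to $1/8$. The supremum of this relative error over all inputs with a given $s$ is $(1+o(1))/(8s)$ as $s\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:indep}.
\end{proof}

\begin{example}
Let $k=100$, $p_i=0.8$ on $F$, and $\lambda=0$. Then $T=180$, $\theta=180.2$ and $v=15.84$. The interval \eqref{eq:old} has length about $1.1\times10^{-3}$, and the interval \eqref{eq:new} has length about $5.4\times10^{-6}$.
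\end{example}

\begin{remark}
The bound $b_U$ is attained in a limit \cite{bps}, and near that limit it can be smaller than $\beta_U$. One may always use $\min\{b_U,\beta_U\}$. Under pairwise independence, $b_L$ remains valid by \eqref{eq:moments}. The bound $b_U$ does not, since the ratio can approach $1+1/(2s)$ for each integer $s\ge1$, whereas $b_U\le1+1/(8s-1)$ by (c).
\end{remark}

A classical moment expansion (see \cite{audenaert} for related expansions of inverse moments) extends the result to every order.

\begin{proposition}\label{prop:orders}
For each integer $m\ge1$ there is a constant $C_m$ such that, under independence,
\[
0\le\frac{\IDC(\bp)}{\SDC}-\frac Ts\sum_{j=0}^{2m-1}\frac{\E[w_1(\theta-Z)^j]}{\theta^{j+1}}\le\frac{C_m}{T^m}.
\]
For fixed $m$, the sum can be computed in $O(n)$ operations.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:indep}.
\end{proof}

\subsection{Practical implications}

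The appropriate score depends on what is known about the labels. If independence is credible, $\SDC_2$ has relative error at most $1\%$ once $s\ge5$, compared with $s\ge17.16$ for the guarantee on the SDC in \cite{bps}. If correlations extend over about $\Delta$ pixels, the relevant size of the object is $s/\Delta$, and the SDC has relative error at most $1\%$ once $s\ge50\Delta$. If nothing is known, the interval $[\IDC_-,\IDC_+]$ shows for each image how much the unknown dependence can matter, and $\IDC_-$ gives the best worst-case selective risk.

\section{Conclusions}

We determined the exact range of the ideal Dice confidence given the marginal posteriors, and obtained from it a minimax optimal confidence estimator computable in $O(n\log n)$ operations. The SDC remains near-optimal under bounded correlations, and under independence a closed-form correction reduces its error from first to second order. Our results compare scores for the same vector of marginals, so they do not cover errors in the estimation of that vector. It also remains to be measured how wide the interval $[\IDC_-,\IDC_+]$ is on medical images.

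\appendix

\section{Proof of Theorem \ref{thm:range}}\label{app:range}

We use two classical facts.
\begin{itemize}
\item \emph{Martingale coupling} \cite{strassen}. Suppose that $R$ and $R^c$ take finitely many real values and $\E\phi(R)\le\E\phi(R^c)$ for every convex $\phi$. Then one can generate, from $R$ and independent randomness, a variable $R'$ with the law of $R^c$ and $\E[R'\mid R]=R$.
\item \emph{Majorization} \cite{rado}. Suppose that $\bz,\bq\in\mathbb R^m$ have equal sums and that, for each $i$, the $i$ largest entries of $\bz$ sum to at least the $i$ largest entries of $\bq$. Then $\bq$ is a convex combination of permutations of $\bz$.
\end{itemize}
In the notation of \eqref{eq:psi}, call $\varphi$ \emph{admissible} if $\varphi(a,j)$ is concave in $a$, and $\delta_j(a)$ lies in $[-1,1]$, is nondecreasing in $a$ and is nonincreasing in $j$. The allocation in the next proof is an instance of Edmonds' greedy algorithm \cite{edmonds}, which we verify directly.

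\begin{lemma}\label{lem:frechet}
Let $\varphi$ be admissible. Let $R$ and $W$ be sums of Bernoulli variables with means $\br$ and $\bq$, respectively. The minimum of $\E\varphi(R,W)$ over all joint laws of these $l+m$ variables is $\Psi(\varphi;\br,\bq)$.
\end{lemma}

\begin{proof}
Put
\[
\varrho(\tau)=Q-\max_iH_i(\tau)=\min_{0\le i\le m}\Bigl[\sum_{j\le i}t_j(\tau)+\sum_{j>i}q_j\Bigr],\qquad M=-Q+\int_{-1}^1\varrho(\tau)\,d\tau .
\]
Then $\Psi=\E\varphi(R^c,0)-M$.

\emph{Lower bound.} The variable $(W-i)_+$ is at most the sum of the last $m-i$ summands of $W$, and likewise for $R$. Therefore
\begin{equation}\label{eq:hinge}
\E(W-i)_+\le\sum_{j>i}q_j,\qquad \E(R-i)_+\le\sum_{j>i}r_j=\E(R^c-i)_+ .
\end{equation}
A convex function on $\{0,\dots,l\}$ is an affine function plus a nonnegative combination of the functions $(a-i)_+$. Since $\E R=\E R^c$, the martingale coupling gives $R'$ with the law of $R^c$ and $\E[R'\mid R,W]=R$. By concavity,
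\[
\E\varphi(R,W)\ge\E\varphi(R',W)=\E\varphi(R^c,0)-\sum_{j=1}^m\E\bigl[\delta_j(R')\ind[W\ge j]\bigr].
\]
Every $\delta\in[-1,1]$ satisfies
\begin{equation}\label{eq:layer}
\delta=-1+\int_{-1}^1\ind[\delta>\tau]\,d\tau .
\end{equation}
The last sum therefore equals $-Q+\int_{-1}^1\sum_j\Pr[\delta_j(R')>\tau,\,W\ge j]\,d\tau$. For any $i$, the terms with $j\le i$ are at most $t_j(\tau)$, and the other terms sum to at most $\E(W-i)_+$. By \eqref{eq:hinge}, the integrand is at most $\varrho(\tau)$. Hence $\E\varphi(R,W)\ge\Psi$.

\emph{A greedy allocation.} We assign masses $x_{a,j}$ to the cells $(a,j)\in\{0,\dots,l\}\times\{1,\dots,m\}$, subject to the capacities $0\le x_{a,j}\le\Pr[R^c=a]$ and the constraints
\begin{equation}\label{eq:tails}
\sum_{j>i}\sum_a x_{a,j}\le\sum_{j>i}q_j,\qquad i=0,\dots,m.
\end{equation}
Start from zero, visit the cells in nonincreasing order of $\delta_j(a)$, and give each the largest feasible mass.

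Fix $\tau\in\mathbb R$ and consider the moment when exactly the cells with $\delta_j(a)>\tau$ have been visited. Let $i$ be the smallest index for which \eqref{eq:tails} is an equality at that moment; the index $m$ always qualifies. A visited cell with $j\le i$ occurs only in constraints of index below $i$. These are still strict, so the cell was filled to capacity. The total mass of the cells with $\delta_j(a)>\tau$ is thus
\[
\sum_{j\le i}t_j(\tau)+\sum_{j>i}q_j\ge\varrho(\tau).
\]
For $\tau<-1$ we have $t_j(\tau)=1$, so the final total mass is at least $Q$. By \eqref{eq:tails} with $i=0$, it equals $Q$. Now \eqref{eq:layer} gives $\sum_{a,j}\delta_j(a)x_{a,j}\ge M$.

\emph{An extremal law.} Let $z_j=\sum_ax_{a,j}\in[0,1]$ and $w(u)=\#\{j:z_j>u\}$. We can write $\sum_a\delta_j(a)x_{a,j}=\int_0^1\delta_j(a(u))\chi_j(u)\,du$, with $0\le\chi_j\le1$ and $\int_0^1\chi_j=z_j$. Since $\delta_j(a(u))$ is nonincreasing in $u$, this integral is at most $\int_0^{z_j}\delta_j(a(u))\,du$. Since $\delta_j$ is also nonincreasing in $j$,
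\[
M\le\int_0^1\sum_{j:\,z_j>u}\delta_j(a(u))\,du\le\int_0^1\sum_{j\le w(u)}\delta_j(a(u))\,du=\E\varphi(R^c,0)-\E\varphi(a(U),w(U)).
\]
Thus $\E\varphi(a(U),w(U))\le\Psi$.

From \eqref{eq:tails} and $\sum_jz_j=Q$ we get $\sum_{j\le i}z_j\ge\sum_{j\le i}q_j$ for all $i$. By the majorization fact, there is a random permutation $\sigma$, independent of $U$, with $\E z_{\sigma(j)}=q_j$ for all $j$. The variables $\ind[U<r_i]$ and $\ind[U<z_{\sigma(j)}]$ have the required means, and their sums are $a(U)$ and $w(U)$.
\end{proof}

The algorithm below bisects all thresholds simultaneously, a technique known from convex optimization under chain constraints \cite{ahuja}.

\begin{lemma}\label{lem:algorithm}
Let $\varphi$ be admissible and computable in $O(1)$ operations, and let $l+m=n$. Suppose that distinct values of $\delta_j(a)$ differ by at least $(2n)^{-4}$. Then $\Psi$ can be computed in $O(n\log n)$ operations.
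\end{lemma}

\begin{proof}
Sort $\br$ and $\bq$, and put $r_0=1$ and $r_{l+1}=0$. Given levels $\gamma_j$ that are nondecreasing in $j$, let $a_j$ be the least $a$ with $\delta_j(a)>\gamma_j$, or $l+1$ if there is none. Admissibility makes $a_j$ nondecreasing in $j$. Hence one \emph{sweep} of $O(n)$ operations finds every $a_j$ and every $t_j(\gamma_j)=r_{a_j}$.

Let $i(\tau)$ be the largest maximizer of $H_i(\tau)$. For $i<i'$, the difference $H_{i'}-H_i$ is nondecreasing in $\tau$, so $i(\tau)$ is nondecreasing. It is right-continuous, jumps only at values of $\delta$, and satisfies $i(1)=m$. Define $\tau_j=\min\{\tau\in[-1,1]:i(\tau)\ge j\}$, so that $\tau_1\le\dots\le\tau_m$. Then
\[
\int_{-1}^1\max_iH_i(\tau)\,d\tau=\sum_j\int_{\tau_j}^1(q_j-t_j(\tau))\,d\tau=Q-\sum_j\tau_jq_j-\sum_j\E(\delta_j(R^c)-\tau_j)_+ .
\]
The indices $j$ with $\delta_j(a)>\tau_j$ form an initial segment $\{1,\dots,J(a)\}$. Consequently,
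\[
\Psi=\sum_{a=0}^l(r_a-r_{a+1})\Bigl[\varphi(a,J(a))+\sum_{j\le J(a)}\tau_j\Bigr]-\sum_j\tau_jq_j .
\]
Once the $\tau_j$ are known, a sweep and prefix sums evaluate this expression in $O(n)$ operations.

To find the $\tau_j$, first compute $i(-1)$ and set $\tau_j=-1$ for $j\le i(-1)$. Starting from $(-1,1]$, maintain disjoint intervals $(\alpha,\beta]$, each with its block of indices $i(\alpha)<j\le i(\beta)$, and discard intervals with empty blocks. The midpoint $\gamma$ of an interval satisfies $i(\alpha)\le i(\gamma)\le i(\beta)$. So $i(\gamma)$ is determined by the partial sums of $q_j-t_j(\gamma)$ within the block. The midpoints are ordered like the blocks, and therefore one sweep halves all intervals.

After $O(\log n)$ rounds, each interval is shorter than $(2n)^{-4}$. It then contains exactly one value of $\delta$, which is the common $\tau_j$ of its block. Since $i(\alpha)<i(\beta)$, some $j$ in the block has $t_j(\alpha)\ne t_j(\beta)$, so that value is taken by this $\delta_j$. A last sweep at the left endpoints recovers it as the smallest $\delta_j(a_j)$ over the indices $j$ of the block with $a_j\le l$.
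\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
For $0\le a\le k$ and $b\ge0$ we have $0\le d\le1$ and
\[
\partial_a^2d=-\frac{4(k+b)}{(k+a+b)^3}\le0,\qquad
\partial_b^2d=\frac{4a}{(k+a+b)^3}\ge0,\qquad
\partial_a\partial_bd=\frac{2(a-k-b)}{(k+a+b)^3}\le0 .
\]
Thus $d$ is admissible. So is $\bar d$, because $\partial_b^2\bar d=-\partial_b^2d\le0$, $\partial_e^2\bar d=-\partial_a^2d\ge0$ and $\partial_b\partial_e\bar d=\partial_a\partial_bd\le0$.

Lemma~\ref{lem:frechet} with $\varphi=d$ and $(R,W)=(w_1,w_0)$ shows that the minimum of $\IDC(\pi)$ is $\IDC_-$. With $\varphi=\bar d$ and $(R,W)=(w_0,k-w_1)$, it shows that the maximum is $\IDC_+$. Mixtures of the two extremal laws give all intermediate values. In both cases each $\delta_j(a)$ is a fraction with denominator at most $(2n)^2$, so Lemma~\ref{lem:algorithm} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:moments}}\label{app:moments}

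\begin{proof}
For a random variable $A\ge0$ with positive mean, the Cauchy--Schwarz inequality gives $\E[A/Z]\ge(\E A)^2/\E[AZ]$. We apply it to the true positives and then to the wrong pixels. For $A=w_1$, we have $\E[AZ]=sT+\kappa>0$. For $A=k-w_1+w_0$, we have $A/Z=1-d(w_1,w_0)$, $\E A=\eta$ and $\E[AZ]=\eta T+\omega>0$. Hence
\begin{equation}\label{eq:cs}
\frac{2s^2}{sT+\kappa}\le\IDC(\pi)\le1-\frac{\eta^2}{\eta T+\omega}.
\end{equation}
Dividing by $\SDC=2s/T=1-\eta/T$ gives the first two inequalities of \eqref{eq:moments}. The third follows from
\[
\frac{\omega}{T}-\frac{\eta\omega}{\eta T+\omega}=\frac{\omega^2}{T(\eta T+\omega)}\ge0 .
\]

(a) We have $\omega\le\Delta\lambda\le\Delta T$. Since $s(1-\mu)\le k/4$, we also have
\[
\kappa\le\tfrac32\Var(w_1)+\tfrac12\Var(w_0)\le\Delta\bigl(\tfrac38k+\tfrac12\lambda\bigr)\le\tfrac12\Delta T .
\]
This proves \eqref{eq:delta}. The spectral condition gives $\Var(w_1)\le\Delta V_1\le\Delta s(1-\mu)$ and $\Var(w_0)\le\Delta V_0\le\Delta\lambda$.

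For optimality, take integers $2\le j<m$ and put $q=(j-1)/(m-1)$. With probability $mq/j\le1$, set a uniformly random $j$-subset of $m$ bits to one and the others to zero. Otherwise set all bits to zero. Each bit has mean $q$, and each product of two distinct bits has mean $q(j-1)/(m-1)=q^2$. The bits are therefore pairwise independent. Let the labels on $G$ consist of $\Delta$ copies of each bit, and let $p_i=1$ on $F$, so that $s=k$. The correlation matrix has norm $\Delta$. As $m\to\infty$,
\[
\IDC(\pi)\to\frac1j+\frac{j-1}{j}\cdot\frac{2s}{2s+j\Delta},\qquad \SDC\to\frac{2s}{2s+(j-1)\Delta}.
\]
The ratio of these limits tends to $1+\Delta/(2s)$ as $j\to\infty$.

(b) Put $\ell=\lambda/k$ and $\rho=\sqrt\mu$. Since $w_1\le k$, we have $\E[w_1Z]\le k(2s+\lambda)$. By \eqref{eq:cs},
\begin{equation}\label{eq:gap}
\SDC-\IDC(\pi)\le\frac{2\mu}{1+\mu+\ell}-\frac{2\mu^2}{2\mu+\ell}.
\end{equation}
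The right side vanishes if $\mu=1$. Otherwise, Cauchy--Schwarz gives
\[
\frac{\mu^2}{2\mu+\ell}+\frac{(\rho-\mu)^2}{1-\mu}\ge\frac{\mu}{1+\mu+\ell},
\]
with equality at $\ell=\rho-\mu$. So the right side of \eqref{eq:gap} is at most $2\rho^2(1-\rho)/(1+\rho)$. The derivative of this function has the sign of $1-\rho-\rho^2$. Its maximum is therefore attained at $\rho=(\sqrt5-1)/2$, where it equals $2\rho^5=5\sqrt5-11$.

Equality holds in \eqref{eq:gap} when all $n$ labels equal a single Bernoulli variable of mean $\mu$. Take the maximizing $\rho$ and let $k/n\to\rho$. Then $\ell=\mu(n/k-1)\to\rho-\mu$, so the constant is optimal.
\end{proof}

\section{Proof of Theorem \ref{thm:indep}}\label{app:indep}

In this appendix the labels are independent. A \emph{Poisson binomial} variable is a finite sum of independent Bernoulli variables. Its third central moment is at most its variance, because $r(1-r)(1-2r)\le r(1-r)$ for $r\in[0,1]$.

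The first lemma combines the pixelwise reciprocal moments used in \cite{rankseg,rma} into a single one. It relies on the standard link between real-rooted polynomials and Bernoulli sums \cite{pitman}.

\begin{lemma}\label{lem:bias}
There is a random variable $X$ such that $X-k-1$ is Poisson binomial and $\E f(X)=\E[w_1f(Z)]/s$ for every $f$. In particular, $\IDC(\bp)=2s\,\E[1/X]$. Its mean is $\theta$, its variance is $v$, and
\[
T\le\theta\le T+1-\mu,\qquad 0\le v\le\min\{\theta-2,\eta\}.
\]
\end{lemma}

\begin{proof}
Let $w^*$ be independent of $w_0$, with $\Pr[w^*=j]=j\Pr[w_1=j]/s$. Then $X=k+w^*+w_0$ satisfies the stated identity.

The generating function of $w^*-1$ is $P'(z)/s$, where $P(z)=\prod_{i\in F}(1-p_i+p_iz)$. All roots of $P$ lie in $(-\infty,0]$, and by Rolle's theorem so do all roots of $P'$. Since $P'(1)=s$, the polynomial $P'(z)/s$ is a product of at most $k-1$ factors $(z+\zeta)/(1+\zeta)$ with $\zeta\ge0$. Thus $w^*-1$ is a sum of at most $k-1$ independent Bernoulli variables.

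We have $\E w^*=s+V_1/s$ and $\E(w^*-s)^2=\E[w_1(w_1-s)^2]/s=V_1+K_1/s$, which give the mean and variance of $X$. The bounds on $\theta$ follow from $0\le V_1\le s(1-\mu)$. The variance of a Poisson binomial variable is at most its mean, so $v\le\theta-k-1\le\theta-2$. It is also at most the expected number of failures, so $\Var(w^*)\le k-\E w^*\le k-s$. Together with $\Var(w_0)\le\lambda$, this gives $v\le\eta$.
\end{proof}

The next lemma uses two classical devices: Cauchy--Schwarz against a linear polynomial, as in Gaussian quadrature, and the integral formula for inverse moments of Chao and Strawderman \cite{chao}.

\begin{lemma}\label{lem:inverse}
Let $X>0$ have mean $\theta$, variance $v$, and third central moment at most $v$. Then
\begin{equation}\label{eq:invlow}
\E\frac1X\ge\frac1{\theta-v/(\theta+1)}>0 .
\end{equation}
If $X-1$ is Poisson binomial and $\theta>1$, then also
\begin{equation}\label{eq:invup}
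\E\frac1X\le\frac1{\theta-v/(\theta-1)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=X-\theta$ and $t=\theta+1$. Then
\[
\E[X(t-\xi)^2]=\theta t^2+(\theta-2t)v+\E\xi^3\le\theta t^2-tv .
\]
By Cauchy--Schwarz, $t^2=(\E[t-\xi])^2\le\E[1/X]\,\E[X(t-\xi)^2]$, which proves \eqref{eq:invlow}.

Now let $X-1$ have parameters $r_i$. Put $\nu=\sum_ir_i=\theta-1$ and $\bar r=\sum_ir_i^2/\nu=1-v/\nu\in(0,1]$. Jensen's inequality with weights $r_i/\nu$ gives $\sum_ir_i^j\ge\nu\bar r^{\,j-1}$ for every integer $j\ge1$. Hence, for $0\le u<1$,
\[
\sum_i\log(1-r_iu)=-\sum_{j\ge1}\frac{u^j}{j}\sum_ir_i^j\le\frac{\nu}{\bar r}\log(1-\bar ru).
\]
It follows that
\[
\E\frac1X=\int_0^1\prod_i(1-r_iu)\,du\le\int_0^1(1-\bar ru)^{\nu/\bar r}\,du\le\frac1{\nu+\bar r},
\]
and $\nu+\bar r=\theta-v/(\theta-1)$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $c>0$ and $B(\lambda)=(c+\lambda)\,\E[1/(c+W)]$, where $W\sim\mathrm{Poisson}(\lambda)$. Then $1-1/B(\lambda)\le1/(4c)$ for all $\lambda\ge0$.
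\end{lemma}

\begin{proof}
Write $I(\lambda)=\E[1/(c+W)]=\int_0^1z^{c-1}e^{-\lambda(1-z)}\,dz$. Integrating the $z$-derivative of $z^ce^{-\lambda(1-z)}$ over $[0,1]$ gives $1=cI+\lambda(I+I')$. Thus, for $\lambda>0$,
\[
B'=\frac{(c+\lambda)B}{\lambda}\Bigl[\frac{\lambda}{(c+\lambda)^2}-\Bigl(1-\frac1B\Bigr)\Bigr].
\]
Since $\lambda/(c+\lambda)^2\le1/(4c)$, the continuous function $1-1/B$ has negative derivative wherever it exceeds $1/(4c)$. It vanishes at $\lambda=0$, so it never exceeds that level.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Lemmas~\ref{lem:bias} and~\ref{lem:inverse} give \eqref{eq:new}. For optimality of the shifts, let $p_i=1$ on $F$ and let $G$ be one pixel of probability $q\in(0,1)$. Then $\theta=2k+q$, $v=q(1-q)>0$, and
\[
\E\frac1X=\frac{1-q}{2k}+\frac q{2k+1}=\frac1{\theta-v/(\theta+1-2q)}.
\]
The shift $1-2q$ takes every value in $(-1,1)$.

(a) The inequality $\beta_L\ge b_L$ follows from $\theta\le T+1-\mu$. Using $k\le T$, and applying \eqref{eq:invlow} to $k+s+W$ with $W\sim\mathrm{Poisson}(\lambda)$, we get
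\[
1-b_L=\frac{1-\mu}{T+1-\mu}\ge\frac{k-s}{T(T+1)},\qquad b_U-1\ge\frac{\lambda}{T(T+1)}.
\]
Hence $b_U-b_L\ge\eta/(T(T+1))$. On the other hand, $v\le\theta-2$ gives $\theta^2+\theta-v\ge\theta^2+2$ and $\theta^2-\theta-v\ge\theta^2/2$. Therefore
\[
\beta_U-\beta_L=\frac{2Tv}{(\theta^2+\theta-v)(\theta^2-\theta-v)}\le\frac{4T\eta}{\theta^2(\theta^2+2)}\le\frac{5\eta}{T^2(T+1)}.
\]
The last step uses $4T^3(T+1)\le4\theta^3(\theta+1)\le5\theta^2(\theta^2+2)$, which holds because $\theta^2-4\theta+10>0$.

(b) By \eqref{eq:new}, the number $2s/\IDC(\bp)$ is within $v/(\theta(\theta-1))$ of $\theta-v/\theta$. Thus
\[
\Bigl|\frac{\SDC_2}{\IDC(\bp)}-1\Bigr|\le\frac{v}{(\theta-1)(\theta^2-v)}\le\frac{\theta-2}{(\theta-1)(\theta^2-\theta+2)}\le\frac1{\theta^2}\le\frac1{T^2},
\]
where we used $(\theta-1)(\theta^2-\theta+2)=\theta^2(\theta-2)+3\theta-2$.

(c) Lemma~\ref{lem:poisson} with $c=k+s\ge2s$ gives $1-1/b_U\le1/(8s)$, and $1/8<3-2\sqrt2$.

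(d) By \eqref{eq:old} and (c), we have $1-\SDC/\IDC(\bp)\le1/(8s)<c_k/s$. For the other direction, we use the following inequality from \cite[Appendix A]{bps}:
\[
\IDC(\bp)\ge2s\,\E\frac1{X'},\qquad X'=k+1+\lambda+\mathrm{Binomial}(k-1,\mu).
\]
The variable $X'$ has mean $T+1-\mu$ and variance $(s-\mu)(1-\mu)$, and \eqref{eq:invlow} applies to it. With $c=k+\lambda$, this yields
\[
\frac{\SDC}{\IDC(\bp)}-1\le\frac{1-\mu}{T}\Bigl(1-\frac{s-\mu}{T+2-\mu}\Bigr)=\frac{(1-\mu)(c+2)}{(c+s)(c+2+s-\mu)}.
\]
We may assume $\mu<1$. For $c\ge k$, the logarithmic derivative of the right side in $c$ is
\[
\frac{s-\mu}{(c+2)(c+2+s-\mu)}-\frac1{c+s}<0,
\]
so we may replace $c$ by $k$. Put $\gamma=(k-1)/(k+2)$ and $x=\mu/(1-\mu)$. The inequality of arithmetic and geometric means then gives
\[
s\Bigl(\frac{\SDC}{\IDC(\bp)}-1\Bigr)\le\frac{\mu(1-\mu)}{(1+\mu)(1+\gamma\mu)}=\frac{x}{(1+2x)(1+(1+\gamma)x)}\le\frac1{(\sqrt2+\sqrt{1+\gamma})^2}=c_k .
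\]

Since $k\ge s$, the supremum of the relative error is at most $(1+o(1))/(8s)$. For a matching example, take $n=k=\lceil3s\rceil$ and $p_i=s/k$. As $s\to\infty$, we have $\mu\to1/3$, $T\sim4s$, $\theta=T+1-\mu$ and $v=(s-\mu)(1-\mu)\sim2s/3$. By \eqref{eq:new},
\[
\frac{\SDC}{\IDC(\bp)}-1\ge\frac1T\Bigl(1-\mu-\frac v{\theta-1}\Bigr)=\frac{1+o(1)}{8s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orders}]
Let $X$ be as in Lemma~\ref{lem:bias}. Summing the geometric series shows that the difference in the statement equals $T\theta^{-2m}\,\E\phi(X)$, where $\phi(x)=(x-\theta)^{2m}/x\ge0$.

The function $\phi$ is convex on $(0,\infty)$, because $y^2/x$ is jointly convex and nondecreasing in $y\ge0$, and $y=|x-\theta|^m$ is convex. A convex function $f$ satisfies $f(j)\ge f(0)+j(f(1)-f(0))$ for all integers $j\ge0$. Hence replacing a Bernoulli summand of $X-1$ by an independent Poisson variable with the same mean cannot decrease $\E\phi(X)$. With $\nu=\theta-1\ge1$ and $W\sim\mathrm{Poisson}(\nu)$, we obtain
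\[
\E\phi(X)\le\E\frac{(W+1-\theta)^{2m}}{W+1}\le\frac{\E(W-\theta)^{2m}}{\nu}\le C_m\nu^{m-1}.
\]
The last step holds because the central moment of $W$ of order $2m$ is a polynomial of degree $m$ in $\nu$. Since $T\le\theta$ and $\nu\le\theta$, the difference is at most $C_m\theta^{-m}\le C_mT^{-m}$.

Finally, the sum is determined by $k$ and the first $2m$ cumulants of $w_1$ and $w_0$. Each cumulant is the sum, over $F$ or $G$, of a fixed polynomial in $p_i$.
\end{proof}

\end{document}
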